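\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\qmod}[1]{\mathrm{QM}[#1]}
\newcommand{\pre}{\mathrm{Pre}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence rates for robust shortfall risk]
{Worst-case convergence rates of Moment-SOS relaxations for
distributionally robust shortfall risk}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yang, Yang and Zhong solve a distributionally robust shortfall risk model by
Moment-SOS relaxations and prove asymptotic convergence. We show how slow this
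convergence can be. Suppose $p$ factors are supported on a box, their moments up
to a fixed degree $d\ge 2$ lie in a polytope, and the loss is piecewise linear,
with a threshold above its infimum. The error at relaxation order $k$ is then
$O(k^{-\theta})$ for some $\theta>0$. As $p\to\infty$, the supremum of the
exponents valid for all instances is $2^{-\Theta(p^{d})}$ for $d=2,3$ and
$2^{-\Theta(p^{d+1})}$ for $d\ge4$. The result for $d\ge 4$ also holds on
ellipsoids. The slow instances have one asset, a linear return, the hinge loss
and exactly known moments, which lie on the boundary of the moment cone.
They need an order doubly exponential in $p$ to reach inverse polynomial accuracy.
For the instances on the box, moment bounds built from split samples give a
similarly slow rate in the sample size.
\end{abstract}

\maketitle

\section{Introduction}

The shortfall risk of F\"ollmer and Schied \cite{FS} is the smallest amount of
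cash that brings the expected loss of a position down to a given threshold.
When the distribution is only partly known, one can impose the threshold for
every distribution in an ambiguity set. This was done for shortfall risk by Guo
and Xu \cite{GX}. Ambiguity sets given by moments are a standard choice
\cite{DY}. With polynomial data, they can be treated by the Moment-SOS
hierarchy \cite{Las,NYZZ}.

Yang, Yang and Zhong \cite{YYZ} apply this approach to $n$ assets whose returns
$r(\xi)\in\re^n$ are polynomials in a vector $\xi\in\re^p$ of factors.
For a loss $l(Z)=\max_{1\le j\le m}\{a_jZ+b_j\}$ and a threshold $\lambda$,
their model is
\begin{equation}\label{eq:dro}
\left\{\begin{array}{rl}
t^*\coloneqq\min\limits_{(t,x)} & t\\
\st & \sup\limits_{\mu\in\mc M}\E_\mu[l(-x^\top r(\xi)-t)]\le\lambda,\\
& x\in X,\ t\in\re .
\end{array}\right.
\end{equation}
Here $X$ is the standard simplex and
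\begin{equation}\label{eq:amb}
\mc M\coloneqq\{\mu\in\mc P(S):\E_\mu[\xi]_d\in\mc B\},
\end{equation}
where $\mc P(S)$ is the set of probability measures on $S$ and $[\xi]_d$ lists
the monomials of degree at most $d$. The relaxation of order $k$ is a
semidefinite program with value $t_k\ge t^*$. Asymptotic convergence is proved
in \cite[Theorem~4.3]{YYZ}, without a rate. In the experiments of \cite{YYZ},
$S$ is a box or an ellipsoid, $\mc B$ is a box, and every reported termination
order is $k=1$. We ask what rate can be added to the convergence theorem.

For minimizing a polynomial over these supports, the known exponents do not
depend on the dimension. The error is $O(k^{-2})$ on the ball \cite{Slot} and
$O(k^{-1})$ on the box \cite{BS}. The bound for the box was improved in
\cite{GKV}, and then to $O(k^{-4})$ in \cite{Blom}. Polynomial lower bounds are
given in \cite{BS,Ste}. Rates for generalized moment problems are studied in
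\cite{GM,STL}. The closest result is that of Gamertsfelder and Mourrain
\cite{GM}, who show that the exponent for polynomial optimization carries over
when the dual optimum is attained. Attainment holds under a relative interior
condition and can fail without it \cite{HMS}. The convergence theorem of
\cite{YYZ} assumes neither attainment nor such a condition.

Degenerate conic systems are usually analyzed by facial reduction \cite{BW}.
Sturm \cite{Stu} showed that each reduction step for a linear matrix inequality
costs at most a square root in the error bound, and that repeated squaring
attains this loss. Other cones are treated in \cite{LLP}. For moment problems,
the corresponding procedure computes the core variety \cite{BF,DS}. Blekherman
and Fialkow \cite{BF} bound its length by the number of moments, and attain
their bound with nonpolynomial test functions. Our proofs use these ideas. We
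are not aware of earlier results on the worst-case exponent for \eqref{eq:dro}.

\subsection*{Contribution}
Let $S$ be a box or an ellipsoid. We consider all instances in which
$\deg(r)\le d$, $\mc B$ is a polytope, $\mc M\neq\emptyset$ and
$\lambda>\inf l$. Let $\theta(S,d)$ be the supremum of all $\theta$ such that
$t_k-t^*=O(k^{-\theta})$ for each of these instances. For fixed $d$ and
$p\to\infty$, we prove
\begin{equation}\label{eq:main}
\log\frac1{\theta(S,d)}=
\begin{cases}
\Theta(p^{d}) & \text{if $d\in\{2,3\}$ and $S$ is a box},\\
\Theta(p^{d+1}) & \text{if $d\ge4$ and $S$ is a box or an ellipsoid}.
\end{cases}
\end{equation}
There are only $\Theta(p^d)$ moments. For $d\ge4$, the exponent is therefore
much smaller than one square root per moment constraint would give.
The results are as follows.
\begin{itemize}
\item We construct slow instances with one asset, a linear return,
$l(Z)=\max\{Z,0\}$ and $\mc B$ a single point on the boundary of the moment
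cone. They satisfy the hypotheses of \cite[Theorem~4.3]{YYZ}. With a known mean
and covariance on the box, the error exceeds an absolute constant up to order
$2^{2^{\Omega(p^2)}}$. For $d\ge4$, it exceeds $p^{-O(1)}$ up to order
$2^{2^{\Omega(p^{d+1})}}$.

\item We prove a polynomial rate for every instance, with no interior point or
attainment assumption. This gives the other half of \eqref{eq:main}.

\item For our instances on the box, we also consider the moment bounds that
\cite{YYZ} builds from $N$ samples. Even when \eqref{eq:dro} is solved exactly,
its error is at least a constant times $N^{-\vartheta}$ with probability
tending to one. Here $\log(1/\vartheta)$ has the order given in \eqref{eq:main}.
\end{itemize}

If $\mc B$ is a point and the loss is affine, the first relaxation is exact. So
the slow convergence is caused by the kink of the loss, which is the feature
that \cite{YYZ} adds to \cite{NYZZ}. The main task is to make a single moment
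vector enforce a chain of $\Omega(p^d)$ equations, while still allowing
approximate solutions of the chain.

Section~\ref{sc:pre} states the relaxations and the tools we need.
Section~\ref{sc:con} constructs the ambiguity set. Both bounds on the rate are
proved in Section~\ref{sc:rate}. Section~\ref{sc:sam} treats sampled moments,
and Section~\ref{sc:end} lists what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[d]=\{1,\ldots,d\}$ and $a_+=\max\{a,0\}$. The space of polynomials
of degree at most $d$ is $\re[\xi]_d$. For $f=\sum f_\alpha\xi^\alpha$, put
$\langle f,y\rangle=\sum f_\alpha y_\alpha$ and $\|f\|_1=\sum|f_\alpha|$.
Let $\mathscr P_d(S)$ be the cone of $f\in\re[\xi]_d$ that are nonnegative on
$S$. For compact $S$, its dual cone $\mathscr R_d(S)$ consists of the moment
vectors of finite measures on $S$. The Euclidean norm is $\|\cdot\|$, and we set
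$\dist(\xi,\emptyset)=1$. The Wasserstein distance $W_1(\mu,\mu')$ is the
supremum of $\E_\mu f-\E_{\mu'}f$ over $1$-Lipschitz functions $f$.

\subsection{Moment-SOS relaxations}
An \emph{instance} is a problem \eqref{eq:dro} that satisfies the following.

\begin{assumption}\label{as}
The support $S=\{g\ge0\}$ is either $[0,1]^p$, with
$g=(\xi_a(1-\xi_a))_{a\in[p]}$, or a full-dimensional ellipsoid, with $g$ a
single quadratic. We have $d\ge2$ and $\deg(r)\le d$. The set $\mc B$ is a
polytope in $\{y_0=1\}$, and $\mc M\ne\emptyset$. The slopes $a_j$ are
nonnegative and not all zero, and $\lambda>\inf l$.
\end{assumption}

The cone $\qmod g_k$ consists of the sums $\sigma_0+\sum_a\sigma_ag_a$ in which
each $\sigma_a$ is a sum of squares (SOS) and each term has degree at most $2k$.
Let
\[
f_j\coloneqq\lambda-b_j+a_j(x^\top r(\xi)+t),\qquad
\mc B^*\coloneqq\{w\in\re[\xi]_d:\langle w,y\rangle\ge0\ \ \forall y\in\mc B\}.
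\]
The constraint in \eqref{eq:dro} says that $\E_\mu[\min_jf_j]\ge0$ for all
$\mu\in\mc M$. For $k\ge\lceil d/2\rceil$, the relaxation of order $k$ is
\begin{equation}\label{eq:sos}
\left\{\begin{array}{rl}
t_k\coloneqq\inf\limits_{(t,x,w)} & t\\
\st & x\in X,\ w\in\mc B^*,\\
& f_j-w\in\qmod g_k\quad\forall j\in[m].
\end{array}\right.
\end{equation}
In \cite[(3.12)]{YYZ}, $w$ ranges over $\qmod g_k+\mc B^*$. This gives the same
value, since the first summand can be moved into the last constraint. A feasible
$w$ satisfies $w\le\min_jf_j$ on $S$, so $t_k\ge t^*$.

On the box we also use the larger cone $\pre_k$ of sums
$\sum_{I\subseteq[p]}\sigma_I\prod_{a\in I}g_a$, again with SOS multipliers and
terms of degree at most $2k$.

If $S$ is normalized to $[-1,1]^p$ or to the unit ball, then
\begin{equation}\label{eq:unit}
1\pm\xi^\alpha\in\qmod g_k\qquad(|\alpha|\le2k).
\end{equation}
Indeed, telescoping gives $1-\xi^{2\alpha}\in\qmod g_{|\alpha|}$, and
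$2(1\pm\xi^{\alpha+\alpha'})=(\xi^\alpha\pm\xi^{\alpha'})^2
+(1-\xi^{2\alpha})+(1-\xi^{2\alpha'})$.
Thus $1$ is an interior point of $\qmod g_k$. It follows that \eqref{eq:sos} is
strictly feasible, with $w=0$ and $t$ large. Its dual, the moment relaxation
\cite[(3.13)]{YYZ}, therefore also has the value $t_k$.

\subsection{Known estimates}
We use the following published results.
\begin{enumerate}
\item[(R1)] For $S$ as in Assumption~\ref{as}, there is $C=C(S,d)$ such that
$f+(C/k)\max_Sf\in\qmod g_k$ for all $f\in\mathscr P_d(S)$ and $k\ge C$.
See \cite{BS} for the box and \cite{Slot} for the ball.

\item[(R2)] Let $\Phi$ be a polynomial map on $\re^s$ of degree at most $d$ that
has a zero. On each compact set,
$\dist(u,\Phi^{-1}(0))^{d(6d-3)^{s-1}}\le C\|\Phi(u)\|$ for some $C$ \cite{KS}.

\item[(R3)] If two polyhedra $P,P'$ intersect, there is $C$ such that
$\dist(u,P\cap P')\le C\dist(u,P')$ for all $u\in P$ \cite{Hof}.

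\item[(R4)] If a nonempty polyhedron misses the relative interior of a nonempty
convex set $Y$, then the two sets are separated by a hyperplane that does not
contain $Y$ \cite[Theorem~20.2]{Roc}.
\end{enumerate}

\subsection{The Horn form}
For $\zeta\in\re^5$, with indices modulo $5$, let
\[
H(\zeta)\coloneqq\sum_{a=1}^5\zeta_aH_a(\zeta),\qquad
H_a(\zeta)\coloneqq\tfrac13(\zeta_a-\zeta_{a+1}+\zeta_{a+2}+\zeta_{a+3}-\zeta_{a+4}).
\]
Write $\eta^2=(\eta_1^2,\ldots,\eta_5^2)$. It is classical that $H\ge0$ on
$\re^5_+$ and that $H(\eta^2)$ is not SOS \cite{HN,Par}. We need a quantitative
version. The use of Markov's inequality for such bounds follows \cite{BS,Ste}.

\begin{lemma}\label{lem:horn}
There is $c_0\in(0,1]$ such that, for every $k\ge2$, some linear functional
$\mathscr L$ on $\re[\eta]_{2k}$ is nonnegative on $\qmod{1-\|\eta\|^2}_k$ and
satisfies
\[
\mathscr L(H(\eta^2))=-c_0k^{-24},\qquad
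|\mathscr L(\eta^\alpha)|\le1\quad(|\alpha|\le2k).
\]
\end{lemma}

\begin{proof}
Put $P(\eta)=H(\eta^2)$ and $\delta=ck^{-6}$, where $0<c\le1/4$. Below, $C$
denotes absolute constants. Suppose that
$P+\delta^4=\sigma_0+\sigma_1(1-\|\eta\|^2)$ is a representation of order $k$.
Write $\sigma_0+\sigma_1=\|\psi\|^2$, where $\psi$ is a vector of polynomials of
degree at most $k$. On $[-\frac14,\frac14]^5$ we have $\|\eta\|^2\le\frac12$, so
\begin{equation}\label{eq:psi}
0\le\|\psi\|^2-(P+\delta^4)=\|\eta\|^2\sigma_1\le2\|\eta\|^2(P+\delta^4).
\end{equation}
In particular, $\|\psi\|\le C$ on this cube. Apply Markov's inequality three
times to $u^\top\psi$, for each unit vector $u$. The third partial derivatives
of $\psi$ then have norm at most $Ck^6$ on the cube.

Let $\psi_2$ be the Taylor polynomial of degree two of $\psi$ at $0$. For
$\eta\in[-1,1]^5$ we get
$\|\psi(\delta\eta)-\psi_2(\delta\eta)\|\le Ck^6\delta^3=Cc\delta^2$.
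By \eqref{eq:psi}, $\|\psi(\delta\eta)\|^2$ differs from $\delta^4(P(\eta)+1)$
by at most $C\delta^6$. Hence
\[
\big|\delta^{-4}\|\psi_2(\delta\eta)\|^2-(P(\eta)+1)\big|\le Cc
\qquad\text{on }[-1,1]^5.
\]
The SOS polynomials of degree at most four form a closed cone. It does not
contain $P+1$, whose leading form is not SOS. This is a contradiction when $c$
is a small absolute constant.

So $P+c^4k^{-24}\notin\qmod{1-\|\eta\|^2}_k$. Since $1$ is an interior point of
this cone, separation gives a functional that is nonnegative on it, with
$\mathscr L(1)=1$ and $\mathscr L(P)\le-c^4k^{-24}$. A convex combination with
the evaluation at $0$ gives equality. The bound on monomials follows from
\eqref{eq:unit}.
\end{proof}

\section{Construction of the ambiguity set}\label{sc:con}

Fix $d\ge2$ and an integer $q\ge1$. In this section, $C$ and $O(\cdot)$ involve
constants that depend only on $d$. The numbers $q_j=1+j\,d!\,q$, $j\in[d]$, are
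pairwise coprime. Put $h=0$ if $d\le3$ and $h=q$ if $d\ge4$, and let
\begin{equation}\label{eq:par}
L\coloneqq q_1\cdots q_d>q^d,\qquad Q\coloneqq2^{h+1},\qquad
\vartheta\coloneqq Q^{-(L-1)}.
\end{equation}
We build an instance with $O(q)$ factors in which an error $\varepsilon$ grows
to $\varepsilon^\vartheta$.

\subsection{A chain of moment equations}
A \emph{label} is a residue $i$ modulo $L$; the labels $0$ and $L$ are the same.
Let $e_j(i)\in\re^{q_j}$ be the unit vector indexed by $i$ modulo $q_j$. By the
Chinese remainder theorem, the tensors
$E_i=e_1(i)\otimes\cdots\otimes e_d(i)$, $i\in[L]$, form the standard basis of
$V=\re^{q_1}\otimes\cdots\otimes\re^{q_d}$.

For $\omega=(v,s_0,\ldots,s_h,\zeta)\in[0,1]^{h+7}$, with $\zeta\in[0,1]^5$, define
\[
z(i,\omega)\coloneqq\big(e_1(i),\ldots,e_d(i),\ ve_1(i),\ ve_2(i),\ s_0e_1(i),\
\omega,\ s_0^2,\ldots,s_{h-1}^2\big).
\]
Let $\mc Z$ be the set of these vectors, and define $F:\mc Z\to V$ by
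\begin{equation}\label{eq:F}
F(z)\coloneqq v^2E_i-s_0E_{i+1}+H(\zeta)E_1 .
\end{equation}
We can write $F(z)=\sum_{\rho=1}^7A_{\rho1}(z)\otimes\cdots\otimes A_{\rho d}(z)$,
where the seven rows of $A(z)$ are
\[
\begin{array}{l}
\big(ve_1(i),\ ve_2(i),\ e_3(i),\ldots,e_d(i)\big),\\[2pt]
\big(-s_0e_1(i+1),\ e_2(i+1),\ldots,e_d(i+1)\big),\\[2pt]
\big(\zeta_ae_1(1),\ H_a(\zeta)e_2(1),\ e_3(1),\ldots,e_d(1)\big),\qquad a\in[5].
\end{array}
\]
A cyclic shift is linear, so each $A_{\rho j}$ is an affine map of $z$. Its
entries lie in $[-1,1]$ on $\mc Z$.

Call $z\in\mc Z$ \emph{admissible} if the numbers
\begin{equation}\label{eq:adm}
s_{j+1}-s_j^2\ \ (0\le j<h),\qquad v-s_h,\qquad
d-\sum_{j=1}^de_j(0)^\top e_j(i)-s_0
\end{equation}
are nonnegative. These are affine functions of $z$, and they are at least $-1$
on $\mc Z$. The first two conditions imply $s_0^Q\le v^2$. The last one says that
$s_0=0$ if $i=0$, and is automatic for the other labels.

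Let $\gamma_1,\ldots,\gamma_L$ be probabilities proportional to the integers
$\lceil2^{i-L}L\rceil$, whose sum is at most $3L$. Put $\gamma_0=\gamma_1$. Then
\[
\tfrac12\le\gamma_{i-1}/\gamma_i\le1,\qquad \gamma_{L-1}\ge\tfrac16 .
\]

\begin{lemma}\label{lem:chain}
{\rm(i)} If a finite measure $\nu$ on the admissible points satisfies
$\int F\,d\nu=0$, then $s_0=0$ $\nu$-almost everywhere.

{\rm(ii)} For each $\varepsilon\in(0,1]$, there are admissible points
$z_i=z(i,\omega_i)$, $i\in[L]$, with
\[
\sum_{i=1}^L\gamma_iF(z_i)=\gamma_1\varepsilon E_1,\qquad
s_0(z_{L-1})\ge\tfrac12\varepsilon^\vartheta .
\]
\end{lemma}

\begin{proof}
(i) Let $\nu_i$ be the restriction of $\nu$ to the label $i$. Since $s_0=0$ on
the label $0$, the coefficient of $E_1$ gives $\int v^2d\nu_1+\int H\,d\nu=0$.
Both integrands are nonnegative. So $v=0$, and hence $s_0=0$, $\nu_1$-almost
everywhere. For $2\le i<L$, the coefficient of $E_i$ gives
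$\int v^2d\nu_i=\int s_0\,d\nu_{i-1}$. The claim follows by induction.

(ii) Put $u_0=\varepsilon$ and $u_i=(\gamma_{i-1}u_{i-1}/\gamma_i)^{1/Q}\in(0,1]$.
Define $\omega_i$ by $v=u_i^{Q/2}$ and $\zeta=0$, with $s_j=u_i^{2^j}$ if $i<L$
and $s_j=0$ if $i=L$. These points are admissible, and
\[
\sum_{i=1}^L\gamma_iF(z_i)
=\sum_{i=1}^L\gamma_{i-1}u_{i-1}E_i-\sum_{i=1}^{L-1}\gamma_iu_iE_{i+1}
=\gamma_1\varepsilon E_1 .
\]
Since $u_i\ge(u_{i-1}/2)^{1/Q}$ and $Q\ge2$, induction gives
$u_i\ge\frac12\varepsilon^{Q^{-i}}$.
\end{proof}

\subsection{Encoding the chain in one moment vector}
We want fixed moments to impose $\int F\,d\nu=0$ on a part $\nu$ of the
distribution, and to impose no further equation on that part. For this we add
auxiliary points. They are marked by the disjunction of $d+1$ bits, which no
polynomial of degree $d$ represents. A related device is used in secret
sharing; see \cite{BIVW}.

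A \emph{pattern} is an array $\pi=(\pi_{\rho j})_{\rho\in[7],j\in[d]}$ of affine
maps with $\pi_{\rho j}\in\{0,\pm A_{1j},\ldots,\pm A_{7j}\}$. It is \emph{null}
if $\sum_\rho\bigotimes_j\pi_{\rho j}(z)=0$ on $\mc Z$. The set $\Pi$ of null
patterns has at most $15^{7d}$ elements.

Introduce variables $\chi=(\chi_{\rho j})$ with $\chi_{\rho j}\in\re^{q_j}$, and
bits $\beta_{\pi a}$ for $\pi\in\Pi$ and $a\in[d+1]$. Let $|\beta|$ be the sum
of the bits. Let $\mc W$ be the set of $(z,\chi,\beta)$ with $z\in\mc Z$ and
$\beta$ binary such that
\begin{equation}\label{eq:W}
\left\{\begin{array}{l}
\|\chi-\pi(z)\|_\infty\le3(1-\beta_{\pi a})\qquad(\pi\in\Pi,\ a\in[d+1]),\\[2pt]
\|\chi-A(z)\|_\infty\le3|\beta|,\\[2pt]
\text{each number in \eqref{eq:adm} is at least $-|\beta|$}.
\end{array}\right.
\end{equation}
The points of $\mc W$ with $\beta=0$ are exactly the points $(z,A(z),0)$ with
$z$ admissible. At any other point of $\mc W$, we have $\chi=\pi(z)$ for some
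null pattern $\pi$. For $\pi\in\Pi$ and $\emptyset\ne J\subseteq[d+1]$, let
$\mathbf 1_{\pi J}$ be the indicator vector of $\{\pi\}\times J$. Then
$(z,\pi(z),\mathbf 1_{\pi J})\in\mc W$ for every $z\in\mc Z$.

Let $f$ be a polynomial of degree at most $d$ in $(z,\chi,\beta)$. Consider its
terms that contain a variable from each of $\chi_{\rho1},\ldots,\chi_{\rho d}$.
By the degree bound, they are multilinear in these blocks and contain no other
variable. Their sum is therefore
$T_\rho f(\chi_{\rho1}\otimes\cdots\otimes\chi_{\rho d})$ for a unique linear
form $T_\rho f$ on $V$.

\begin{lemma}\label{lem:transfer}
There are numbers $c_{\pi J}$ with $\sum|c_{\pi J}|\le C$ such that, for all $f$
of degree at most $d$ and all $z\in\mc Z$,
\[
f(z,A(z),0)=T_1f(F(z))+\sum_{\pi\in\Pi}\ \sum_{\emptyset\ne J\subseteq[d+1]}
c_{\pi J}\,f(z,\pi(z),\mathbf 1_{\pi J}).
\]
\end{lemma}

\begin{proof}
Write $\equiv$ for equality up to a linear combination of the values
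$f(z,\pi(z),\mathbf 1_{\pi J})$ whose coefficients are $O(1)$ and independent of
$f$ and $z$. A difference of order $d+1$ annihilates $f$. So for $\pi\in\Pi$,
\begin{equation}\label{eq:flag}
f(z,\pi(z),0)=\sum_{J\ne\emptyset}(-1)^{|J|+1}f(z,\pi(z),\mathbf 1_{\pi J})\equiv0 .
\end{equation}

Now let $\pi$ be any pattern. For a tuple $I=(I_1,\ldots,I_7)$ of proper subsets
of $[d]$, obtain $\pi^I$ by replacing $\pi_{\rho j}$ with $0$ whenever
$j\notin I_\rho$. Every row of $\pi^I$ contains a zero, so $\pi^I$ is null. For
$U\subseteq[d]$, the sum of $(-1)^{d-|I'|+1}$ over $U\subseteq I'\subsetneq[d]$
is $1$ if $U\ne[d]$, and $0$ if $U=[d]$. Apply this to each monomial of $f$ and
each row, with $U$ the set of blocks of that row that occur in the monomial. We get
\begin{equation}\label{eq:incl}
\begin{aligned}
&f(z,\pi(z),0)-\sum_{\rho=1}^7T_\rho f\Big(\bigotimes_j\pi_{\rho j}(z)\Big)\\
&\qquad=\sum_I\Big(\prod_{\rho=1}^7(-1)^{d-|I_\rho|+1}\Big)f(z,\pi^I(z),0)\equiv0 .
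\end{aligned}
\end{equation}

For $\rho\ge2$, consider the pattern whose first row is
$(-A_{\rho1},A_{\rho2},\ldots,A_{\rho d})$, whose row $\rho$ is
$(A_{\rho1},\ldots,A_{\rho d})$, and whose other rows vanish. It is null. So
\eqref{eq:flag} and \eqref{eq:incl} give
\[
T_\rho f\Big(\bigotimes_jA_{\rho j}(z)\Big)\equiv
T_1f\Big(\bigotimes_jA_{\rho j}(z)\Big).
\]
Substituting this into \eqref{eq:incl} for $\pi=A$ yields
$f(z,A(z),0)\equiv T_1f(F(z))$.
\end{proof}

\subsection{The portfolio instance}\label{ssc:inst}
We first describe $\mc W$ by constraints. All entries of $z$ and $\beta$ lie in
$[0,1]$, and the entries of each block $e_j$ sum to one. Given a unit vector
$e_1$, the block $ve_1$ is the only vector between $0$ and $e_1$ whose entries
sum to $v$. The blocks $ve_2$ and $s_0e_1$ are described in the same way.
Together with \eqref{eq:W}, these are $O(q)$ affine inequalities $\ell_a\ge0$,
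where an equation counts as two inequalities. They define a polytope, on which
$\ell_a\le C_1$ for an integer $C_1=O(1)$. The set $\mc W$ consists of the
points of this polytope at which all $e_j$ and $\beta$ are binary and the last
$h$ entries of $z$ equal $s_0^2,\ldots,s_{h-1}^2$.

Let $p$ be at least the number of inequalities. The factors are the scaled slacks
\[
\xi=\iota(z,\chi,\beta)\coloneqq(\ell_1,\ell_2,\ldots,0,\ldots,0)/C_1\in\re^p .
\]
The affine map $\iota$ is injective, because the polytope is bounded. Each entry
of $z$ or $\beta$ is a multiple of one factor, and so is one minus that entry.
We identify $f\in\re[\xi]_d$ with $f\circ\iota$ when applying $T_1$.

There is $G\in\mathscr P_d([0,1]^p)$ whose zero set in the box is
$\iota(\mc W)$. To obtain it, start from the squared distance to the image of
$\iota$. For each binary entry, add the product of the two factors that belong
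to its bounds. If $h>0$, add the squares of the $h$ quadratic equations. The
last terms have degree four, and they occur only when $d\ge4$.

Let $\Gamma$ be the set of points of $\{0,\frac1{2d},\frac2{2d},\ldots,1\}^{h+7}$
with at most $d$ nonzero entries. Choose a label $i$ with probability
$\gamma_i$. Independently, choose $\omega\in\Gamma$, $\pi\in\Pi$ and
$\emptyset\ne J\subseteq[d+1]$ uniformly. Let $\mu$ be the distribution of
$\iota(z,\pi(z),\mathbf 1_{\pi J})$, where $z=z(i,\omega)$. It is the empirical
measure of $O(L|\Gamma|)=q^{O(1)}$ rational points with bounded denominators,
counted with repetition. The instance is
\begin{equation}\label{eq:inst}
\begin{gathered}
S=[0,1]^p,\qquad\mc B=\{\E_\mu[\xi]_d\},\qquad n=1,\\
r=s_0-|\beta|,\qquad l(Z)=Z_+,\qquad\lambda=-\E_\mu r .
\end{gathered}
\end{equation}
The return is linear in $\xi$, and $|r|\le C$ on $S$. On $\supp\mu$ it is
nonpositive and not identically zero, so $\lambda>0$.

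\begin{lemma}\label{lem:true}
For \eqref{eq:inst}, we have $r\le0$ almost surely under every measure in
$\mc M$, and $t^*=0$.
\end{lemma}

\begin{proof}
Let $\mu'\in\mc M$. Since $\E_{\mu'}G=\E_\mu G=0$, the measure $\mu'$ is
supported on $\iota(\mc W)$. The entries of $\sum_\rho\bigotimes_j\chi_{\rho j}$
are given on this set by polynomials of degree at most $d$ in $\xi$. This tensor
is zero if $\beta\ne0$, and equals $F(z)$ if $\beta=0$. Its mean under $\mu$ is
zero. Hence $\int_{\beta=0}F\,d\mu'=0$.

By Lemma~\ref{lem:chain}(i), $r=s_0=0$ almost everywhere on $\{\beta=0\}$.
Elsewhere $r\le s_0-1\le0$. Thus $\E_{\mu'}(-r-t)_+=\lambda-t$ for all $t\le0$,
which gives $t^*=0$.
\end{proof}

For $z=z(i,\omega)$, write $\xi(i,\omega)=\iota(z,A(z),0)$. This point lies in
$S$ if $z$ is admissible.

\begin{lemma}\label{lem:dom}
There is $K=O((h+1)^{2d})$ with the following property. If $f\in\re[\xi]_d$ is
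nonnegative on $\supp\mu$, then
\[
f(\xi(i,\omega))=T_1f\big(F(z(i,\omega))\big)+R_i(\omega)
\]
for polynomials $R_i$ with $\sum_{i=1}^L\gamma_i\|R_i\|_1\le K\,\E_\mu f$.
\end{lemma}

\begin{proof}
Fix $i,\pi,J$, and let $\phi(\omega)=f(\iota(z,\pi(z),\mathbf 1_{\pi J}))$ with
$z=z(i,\omega)$. Each entry of $z$ depends on at most one entry of $\omega$,
with degree at most two. So each monomial of $\phi$ contains at most $d$
variables, with exponents at most $2d$. There are $O((h+1)^d)$ such monomials.

To find the coefficient of one of them, set all other variables to zero and
interpolate on the grid in the remaining ones. This bounds the coefficient by
$C\max_\Gamma|\phi|$. We have $\phi\ge0$ on $\Gamma$ and $|\Gamma|=O((h+1)^d)$.
Therefore
\[
\|\phi\|_1\le C(h+1)^{2d}\,\frac1{|\Gamma|}\sum_{\omega\in\Gamma}\phi(\omega).
\]
By Lemma~\ref{lem:transfer}, $R_i$ is a combination of $O(1)$ such polynomials
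with bounded coefficients. Hence
$\|R_i\|_1\le C(h+1)^{2d}\,\E_\mu[f\mid i]$. Now average over $i$.
\end{proof}

Put $\tau(f)=T_1f(E_1)$. For $\varepsilon\in(0,1]$, let
$\xi^{(i)}=\xi(i,\omega_i)\in S$, with $\omega_i$ from
Lemma~\ref{lem:chain}(ii). Lemmas~\ref{lem:chain} and~\ref{lem:dom} give
\begin{align}
\sum_{i=1}^L\gamma_if(\xi^{(i)})&\le\gamma_1\varepsilon\,\tau(f)+K\,\E_\mu f
\qquad(f\in\re[\xi]_d,\ f\ge0\text{ on }\supp\mu),\label{eq:key}\\
\sum_{i=1}^L\gamma_i\,r(\xi^{(i)})_+&\ge\varepsilon^\vartheta/12 .\label{eq:gain}
\end{align}

\section{Convergence rates}\label{sc:rate}

\subsection{Lower bounds}
Put $d'=d$ if $d\le3$, and $d'=d+1$ if $d\ge4$.

\begin{theorem}\label{thm:low}
For each $d\ge2$, there is $c>0$ such that the following holds for all
sufficiently large $p$. There is an instance on $[0,1]^p$ with one asset, a
linear return satisfying $|r|\le1/c$ on $S$, the loss $l(Z)=Z_+$ and a singleton
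$\mc B$, for which
\begin{equation}\label{eq:low}
t_k-t^*\ \ge\ c_p\,k^{-2^{-cp^{d'}}}\qquad\text{for all }k\ge\lceil d/2\rceil .
\end{equation}
Here $c_p=c$ if $d\le3$, and $c_p=cp^{-2d}$ if $d\ge4$. The point of $\mc B$ is
the empirical moment vector of $p^{O(1)}$ rational points with bounded
denominators. The bound remains valid if $\qmod g_k$ is replaced by $\pre_k$.
\end{theorem}

\begin{proof}
Take \eqref{eq:inst} with $q=\lfloor p/C\rfloor$, where $C$ is large enough for
the slacks to fit into $p$ factors. Then $t^*=0$. The two pieces are
$f_1=\lambda$ and $f_2=\lambda+r+t$. Suppose $w\in\mc B^*$ and
$f_1-w,f_2-w\in\pre_k$, and put $f=f_2-w$. Then $f\ge0$ on $S$, and
\[
0\le\E_\mu f=t-\E_\mu w\le t .
\]
Also $f-r=t+(f_1-w)\ge0$ on $S$. Hence $f\ge r_+$ on $S$.

We next bound $\tau(f)$. Let $\xi(\eta)$ be the point $\xi(1,\omega)$ with
$v=s_0=\cdots=s_h=0$ and $\zeta=\eta^2$. Each of its entries is an affine
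function of $\zeta$, with values in $[0,1]$ on the simplex
$\{\zeta\ge0,\ \sum_a\zeta_a\le1\}$. So $\xi_a(\eta)$ and $1-\xi_a(\eta)$ are
nonnegative combinations of $\eta_1^2,\ldots,\eta_5^2$ and $1-\|\eta\|^2$.
A quadratic module with one generator is closed under products. It follows that
\[
f(\xi(\eta))\in\qmod{1-\|\eta\|^2}_{2k}.
\]
By Lemma~\ref{lem:dom} and \eqref{eq:F}, we have the polynomial identity
\[
f(\xi(\eta))=\tau(f)H(\eta^2)+R_1(0,\ldots,0,\eta^2).
\]
Apply the functional of Lemma~\ref{lem:horn} of order $2k$, and put
$\varepsilon=c_0(2k)^{-24}$. We obtain $0\le-\varepsilon\tau(f)+\|R_1\|_1$.
Hence $\gamma_1\varepsilon\tau(f)\le K\E_\mu f$.

Now use \eqref{eq:gain} and \eqref{eq:key} with this $\varepsilon$:
\[
\varepsilon^\vartheta/12\le\sum_{i=1}^L\gamma_if(\xi^{(i)})\le2K\,\E_\mu f\le2Kt .
\]
Thus $t_k\ge c_02^{-24}k^{-24\vartheta}/(24K)$. Finally, $K=O((h+1)^{2d})$ and
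$\log_2(1/\vartheta)=(h+1)(L-1)\ge q^{d'}$.
\end{proof}

In particular, the error is at least $c_p/2$ for all $k\le2^{2^{cp^{d'}}}$.
We add three remarks on the relation to \cite{YYZ}.

First, the hypotheses of \cite[Theorem~4.3]{YYZ} hold. The cone generated by
$\mc B$ is a closed ray in $\mathscr R_d(S)$. Its dual is
$\mc B^*=\mathscr P_d(S)+\mc B^*$, as required by \cite[Assumption~3.5]{YYZ}.
The quadratic module is archimedean, and the positive polynomial $w=\lambda/2$
is feasible for large $t$.

Second, \cite[Algorithm~4.1]{YYZ} never terminates on these instances.
Termination at order $k$ would show that an optimizer of the moment relaxation
consists of moments of measures on $S$. This would force $t_k\le t^*$.

Third, the exact conic reformulation \cite[(3.9)]{YYZ} has no optimizer here.
Its value is $0$ by Theorem~\ref{thm:up} below. An optimizer would give
$f\ge r_+$ on $S$ with $\E_\mu f=0$. This contradicts
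\eqref{eq:key}--\eqref{eq:gain} as $\varepsilon\to0$.

\begin{theorem}\label{thm:ell}
For each $d\ge4$, there is $c>0$ such that the following holds for all
sufficiently large $p$. On every ellipsoid in $\re^p$, there is an instance with
one asset, an affine return, the loss $l(Z)=Z_+$ and a singleton $\mc B$ that
satisfies \eqref{eq:low}.
\end{theorem}

\begin{proof}
Start from \eqref{eq:inst} with $p'=\lfloor p/2\rfloor$ factors $\xi$, and write
$g_a=\xi_a(1-\xi_a)$. Add factors $\xi'\in\re^{p-p'}$. By affine invariance, it
suffices to treat the ball defined by $\tilde g=\sum_{a\le p'}g_a-\|\xi'\|^2$.
Lift a point of the box by setting $\xi'_a=\pm\sqrt{g_a(\xi)}$ for $a\le p'$,
with independent uniform signs. If $p$ is odd, set the last factor to zero. Let
the new $\mc B$ consist of the moment vector of the lift of $\mu$, and keep
$r,l,\lambda$.

Since $d\ge4$, every measure with these moments gives mean zero to
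$((\xi'_a)^2-g_a)^2$. Its $\xi$-marginal is therefore supported on the box and
belongs to the old ambiguity set. So $t^*=0$ by Lemma~\ref{lem:true}.

Averaging over the signs defines a linear map $\mc A:\re[\xi,\xi']\to\re[\xi]$.
It fixes $\re[\xi]$, does not raise degrees, and annihilates all multiples of
$\tilde g$. On lifted points, a polynomial $u$ of degree at most $k$ equals
$\sum_{I\subseteq[p']}u_I(\xi)\prod_{a\in I}\xi'_a$ with $\deg u_I\le k-|I|$.
Hence
\[
\mc A(u^2)=\sum_Iu_I^2\prod_{a\in I}g_a\in\pre_k .
\]
If $(t,w)$ is feasible for \eqref{eq:sos} on the ball, then $(t,\mc Aw)$ is
feasible on the box with $\pre_k$. Theorem~\ref{thm:low} now applies.
\end{proof}

\subsection{Upper bounds}
In this subsection, constants may depend on the instance. Put
\[
D\coloneqq\binom{p+d}{d},\qquad
\kappa\coloneqq\begin{cases}
d&\text{if $S$ is the box and $d\le3$},\\
d(6d-3)^{2p-1}&\text{otherwise},
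\end{cases}
\qquad\theta_0\coloneqq\kappa^{-(D-1)}.
\]
The next lemma explains the change between $d=3$ and $d=4$. For $d=2$, its
error bound is due to Luo and Pang \cite{LP}.

\begin{lemma}\label{lem:cubic}
Let $d\in\{2,3\}$, and let $G\in\re[\xi]_d$ be nonnegative on a finite union $P$
of polytopes. Then its zero set $Z$ in $P$ is a finite union of polytopes, and
$\dist(\xi,Z)^d\le CG(\xi)$ on $P$.
\end{lemma}

\begin{proof}
It suffices to treat one polytope. We use induction on its dimension; dimension
zero is trivial. By compactness, it is enough to prove both claims in a small
cube around each zero. After translating and scaling, the zero is $0$ and $P$
agrees with a polyhedral cone $T$ inside $[-1,1]^p$. The set
$U=\{u\in T:\|u\|_\infty=1\}$ is a finite union of polytopes of smaller dimension.

Write $G=G_1+G_2+G_3$ in homogeneous parts. Then $G_1\ge0$ on $T$, and $G_2\ge0$
on $T\cap\{G_1=0\}$. Fix $u\in U$, and let $a,b,c$ be the values of
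$G_1,G_2,G_3$ at $u$. By (R3), $u$ is within distance $Ca$ of $T\cap\{G_1=0\}$,
so $b\ge-C'a$. Since $G(u)\ge0$, we also have $c\ge-a-|b|$. For $s>0$, it
follows that
\[
as+|b|s^2+|c|s^3\le G(su)+2C'as^2+2(a+|b|)s^3 .
\]
There is $\bar s\in(0,1]$, independent of $u$, such that the last two terms sum
to at most $\frac12(as+|b|s^2)$ for $s\le\bar s$. Since $c=0$ when $d=2$, we get
\begin{equation}\label{eq:ray}
s^d(a+|b|+|c|)\le2G(su)\qquad(0<s\le\bar s).
\end{equation}

The polynomial $\hat G(u)=G(u)+G(u/2)+G(u/3)$ is nonnegative on $U$. It vanishes
exactly where $a=b=c=0$. By induction, its zero set $\hat Z\subseteq U$ is a
finite union of polytopes, and $\dist(u,\hat Z)^d\le C\hat G(u)$. By
\eqref{eq:ray},
\[
Z\cap[-\bar s,\bar s]^p=\{0\}\cup\{su:0\le s\le\bar s,\ u\in\hat Z\},
\]
which is a finite union of polytopes. Moreover, $\hat G(u)\le3(a+|b|+|c|)$. So for
$0<s\le\bar s$,
\[
\dist(su,Z)^d\le Cs^d\dist(u,\hat Z)^d\le Cs^d\hat G(u)\le CG(su).\qedhere
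\]
\end{proof}

We now combine one error bound for each facial reduction step, as in
\cite{LLP,Stu}. The bound on the number of steps is that of \cite{BF}.

\begin{lemma}\label{lem:stab}
For each instance, there is $C$ with the following property. If the moment
vector of $\nu\in\mc P(S)$ is within distance $\delta\in(0,1]$ of $\mc B$, then
$W_1(\nu,\nu')\le C\delta^{\theta_0}$ for some $\nu'\in\mc M$.
\end{lemma}

\begin{proof}
Put $S_0=S$. Given $S_{j-1}$, choose $G_j\in-\mc B^*$ that is nonnegative and
not identically zero on $S_{j-1}$, if such a polynomial exists. Let
$S_j=S_{j-1}\cap\{G_j=0\}$. By induction, every measure in $\mc M$ is supported
on $S_j$, so $S_j\neq\emptyset$. The dimension of the restriction of
$\re[\xi]_d$ to $S_j$ drops at each step. The process therefore stops after
$J\le D-1$ steps. We claim that
\begin{equation}\label{eq:step}
\dist(\xi,S_j)^\kappa\le CG_j(\xi)\qquad(\xi\in S_{j-1}).
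\end{equation}
For the box with $d\le3$, apply Lemma~\ref{lem:cubic} repeatedly. Otherwise,
apply (R2) to the map
\[
(\xi,u)\mapsto\big((g_a(\xi)-u_a^2)_a,\ G_1(\xi),\ldots,G_j(\xi)\big)
\]
at $u_a=\sqrt{g_a(\xi)}$. This map has at most $2p$ variables, and its zero set
projects onto $S_j$.

Let $\nu_0=\nu$, and let $\nu_j$ be the image of $\nu_{j-1}$ under a Borel
nearest point map onto $S_j$. Put $\delta_j=\delta^{\kappa^{-j}}$. Suppose
$W_1(\nu,\nu_{j-1})\le C\delta_{j-1}$. Since $G_j\in-\mc B^*$, this gives
$\E_{\nu_{j-1}}G_j\le C\delta_{j-1}$. By \eqref{eq:step} and Jensen's
inequality, $W_1(\nu_{j-1},\nu_j)\le C\delta_j$. By induction,
$W_1(\nu,\nu_J)\le C\delta^{\theta_0}$.

Let $Y$ be the convex hull of $\{[\xi]_d:\xi\in S_J\}$. Its relative interior
contains a point $y^\circ\in\mc B$, since otherwise (R4) would give a polynomial
$G_{J+1}$. Fix $a>0$ such that $Y$ contains the closed ball of radius $a$ about
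$y^\circ$ in its affine hull. Let $y\in Y$ be the moment vector of $\nu_J$. By
(R3), some $y'\in\mc B$ in the affine hull of $Y$ satisfies
$\|y'-y\|\le\delta'\coloneqq C\delta^{\theta_0}$. Then
$y^\circ+(a/\delta')(y'-y)\in Y$ is the moment vector of some
$\nu''\in\mc P(S_J)$. The measure
\[
\nu'=\frac{a\nu_J+\delta'\nu''}{a+\delta'}
\]
has the moment vector $(ay'+\delta'y^\circ)/(a+\delta')\in\mc B$, and
$W_1(\nu_J,\nu')\le C\delta'$.
\end{proof}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{as}, we have $0\le t_k-t^*=O(k^{-\theta_0})$.
\end{theorem}

\begin{proof}
Fix an optimal portfolio $x$ of \eqref{eq:dro}, and let
$\Psi(t)=\inf_{\nu\in\mc M}\E_\nu[\min_jf_j]$. This function is concave, and
$\Psi(t^*)\ge0$. It is positive for large $t$, because $\lambda>\inf l$. So
there is $c>0$ with $\Psi(t)\ge c(t-t^*)$ on $[t^*,t^*+1]$.

Let $k$ be large, and let $\mc C_k$ be the dual cone of
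$\qmod g_k\cap\re[\xi]_d$. Let $\bar y$ be the moment vector of the uniform
distribution on $S$. By equivalence of norms,
$\max_Sf\le C\langle f,\bar y\rangle$ on $\mathscr P_d(S)$. So (R1) gives
\[
y+(Cy_0/k)\,\bar y\in\mathscr R_d(S)\qquad(y\in\mc C_k).
\]
Suppose $y^1,\ldots,y^m\in\mc C_k$ have their sum in $\mc B$. Let $\nu_j$ be a
measure representing $y^j+(Cy^j_0/k)\bar y$. Then $\nu=\sum_j\nu_j/(1+C/k)$ is a
probability measure whose moments are within $O(1/k)$ of $\mc B$. By
Lemma~\ref{lem:stab}, uniformly for $t\in[t^*,t^*+1]$,
\[
\sum_j\langle f_j,y^j\rangle\ge\E_\nu[\min_jf_j]-O(1/k)
\ge c(t-t^*)-O(k^{-\theta_0}).
\]
Fix $t=t^*+C'k^{-\theta_0}$, with $C'$ so large that the right side is positive.

By \eqref{eq:unit}, the convex set
\[
\mc K=\Big\{\Big(\sum_jy^j,\ \sum_j\langle f_j,y^j\rangle\Big):
y^j\in\mc C_k,\ \sum_jy^j_0=1\Big\}
\]
is compact. We have shown that it misses $\mc B\times(-\infty,0]$. Since $y_0=1$
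on both sets, separation gives $w\in\re[\xi]_d$ and $a\in\re$ such that
$as-\langle w,y\rangle$ is positive for $(y,s)\in\mc K$ and nonpositive on
$\mc B\times(-\infty,0]$. Hence $a\ge0$ and $w\in\mc B^*$. Since
$\mc M\ne\emptyset$, some point of $\mc K$ has $y\in\mc B$. So $a>0$, and we may
take $a=1$.

Now $\langle f_j-w,y\rangle>0$ for every nonzero $y\in\mc C_k$. Thus $f_j-w$
lies in the interior of the closure of the convex cone
$\qmod g_k\cap\re[\xi]_d$, and hence in the cone itself. This proves $t_k\le t$.
\end{proof}

\begin{theorem}\label{thm:main}
For fixed $d\ge2$ and $p\to\infty$, the worst-case exponent $\theta(S,d)$ over
the instances of Assumption~\ref{as} satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:low} and~\ref{thm:ell} give $\theta(S,d)\le2^{-cp^{d'}}$ in
the cases listed. Theorem~\ref{thm:up} gives
$\log(1/\theta(S,d))\le(D-1)\log\kappa$, which is $O(p^{d'})$ in these cases.
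\end{proof}

\section{Moment bounds from samples}\label{sc:sam}

In \cite[(5.1)--(5.2)]{YYZ}, the set $\mc B$ is built from $N$ samples. The
sample is split at random into two halves, one or more times. Each moment is
then restricted to the interval between its smallest and largest half-sample
means. Call the resulting box $\mc B_N$. We assume that the splits are chosen
independently of the data.

\begin{theorem}\label{thm:sam}
Fix the instance \eqref{eq:inst}, and replace $\mc B$ by the box $\mc B_N$ built
from $N$ independent samples of $\mu$. The shortfall risk under $\mu$ is zero.
With probability tending to one as $N\to\infty$, the optimal value of
\eqref{eq:dro} is at least $N^{-\vartheta}/(25K)$.
\end{theorem}

\begin{proof}
The first claim follows from the proof of Lemma~\ref{lem:true}. For the second,
take $\varepsilon=1/N$. By \eqref{eq:key} and Farkas' lemma, the functional
\[
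f\mapsto\E_\mu f+\frac1K\Big(\gamma_1\varepsilon\tau(f)-\sum_i\gamma_if(\xi^{(i)})\Big)
\]
on $\re[\xi]_d$ is given by a nonnegative measure on $\supp\mu$. Add the mass
$\gamma_i/K$ at each $\xi^{(i)}$. We obtain a measure $\mu_\varepsilon$ on $S$
such that, for $f\in\re[\xi]_d$,
\begin{equation}\label{eq:pert}
\int f\,d\mu_\varepsilon=\E_\mu f+\frac{\gamma_1\varepsilon}K\tau(f),\qquad
\int r_+\,d\mu_\varepsilon\ge\frac{\varepsilon^\vartheta}{12K}.
\end{equation}
Since $\tau(1)=\tau(r)=0$, it is a probability measure with the same mean return
as $\mu$.

We claim that a monomial with $\tau(\xi^\alpha)\ne0$ is not constant on
$\supp\mu$. Each slack involves at most one entry of $\chi$. So $\xi^\alpha$ is
a product of $d$ scaled slacks from the first two lines of \eqref{eq:W}, and the
$j$-th involves the entry of $\chi_{1j}$ selected by $e_j(1)$. Consider pairs of
patterns $\pi',\pi''$ whose last columns vanish and which agree except that
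$\pi'_{11}=0$ and $\pi''_{11}=A_{11}$. These patterns are null. There are at
least $2^{6(d-1)}>d$ such pairs, and they are disjoint. Choose a pair that
avoids the patterns occurring in the $d$ slacks. Compare the two atoms of $\mu$
with these patterns, the label $1$, $J=\{1\}$ and $\omega=(1,0,\ldots,0)$. The
first slack differs at these atoms. Each other slack takes the same positive
value at both. This proves the claim.

Let $\hat\mu$ be the empirical measure. By the law of large numbers and the
central limit theorem, the following events hold with probability tending to one:
\begin{itemize}
\item $\hat\mu\ge\mu/2$ and $|\E_{\hat\mu}r+\lambda|\le N^{-1/3}$;
\item for each monomial of degree at most $d$ that is not constant on
$\supp\mu$, the two means of the first split differ by at least $N^{-2/3}$.
\end{itemize}
The full sample mean is a convex combination of these two means, with weights at
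least $1/3$. So each such moment of $\hat\mu$ is at distance at least
$N^{-2/3}/3$ from both ends of its interval. By \eqref{eq:pert} and the claim,
the probability measure $\nu=\hat\mu+(\mu_\varepsilon-\mu)/2$ differs from
$\hat\mu$ only in such moments, and by $O(1/N)$. Its moment vector therefore
lies in $\mc B_N$ for large $N$.

Every feasible $t$ satisfies
\[
\lambda\ge\E_\nu(-r-t)_+=-\E_{\hat\mu}r-t+\E_\nu(r+t)_+ .
\]
This first gives $t\ge-N^{-1/3}$, and then $t\ge\E_\nu r_+-2N^{-1/3}$. Since
$\nu\ge\mu_\varepsilon/2$, we have $\E_\nu r_+\ge N^{-\vartheta}/(24K)$. The
result follows because $\vartheta<1/3$.
\end{proof}

\section{Conclusions}\label{sc:end}

Under Assumption~\ref{as}, the relaxations of \cite{YYZ} always converge at a
polynomial rate. The exponent that can be guaranteed is exponentially small in
$p^d$ on the box for $d=2,3$, and in $p^{d+1}$ on both supports for $d\ge4$.
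The worst case is already reached, in the sense of \eqref{eq:main}, by exact
moments, one asset and the hinge loss.

The constants in our construction are large, so the lower bounds concern models
with many factors. We have not determined the exponent when $p$ is fixed and $d$
grows. On an ellipsoid with $d=2$, the S-lemma gives
$\mathscr P_2(S)=\qmod g_1$, so the first relaxation is exact. On an ellipsoid
with $d=3$, we have only the estimate $\log(1/\theta(S,3))\le O(p^4)$ of
Theorem~\ref{thm:up}. Its true order remains open.

\begin{thebibliography}{99}

\bibitem{BS} L.~Baldi and L.~Slot,
Degree bounds for Putinar's Positivstellensatz on the hypercube,
\emph{SIAM J. Appl. Algebra Geom.} 8 (2024), 1--25.

\bibitem{BF} G.~Blekherman and L.~Fialkow,
The core variety and representing measures in the truncated moment problem,
\emph{J. Operator Theory} 84 (2020), 185--209.

\bibitem{Blom} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda,
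P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera,
Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson,
Bounded indistinguishability and the complexity of recovering secrets,
in \emph{Advances in Cryptology -- CRYPTO 2016}, Springer, 2016.

\bibitem{BW} J.~M.~Borwein and H.~Wolkowicz,
Facial reduction for a cone-convex programming problem,
\emph{J. Austral. Math. Soc. Ser. A} 30 (1981), 369--380.

\bibitem{DY} E.~Delage and Y.~Ye,
Distributionally robust optimization under moment uncertainty with application
to data-driven problems, \emph{Oper. Res.} 58 (2010), 595--612.

\bibitem{DS} P.~J.~di~Dio and K.~Schm\"udgen,
The multidimensional truncated moment problem: atoms, determinacy, and core
variety, \emph{J. Funct. Anal.} 274 (2018), 3124--3148.

\bibitem{FS} H.~F\"ollmer and A.~Schied,
Convex measures of risk and trading constraints,
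\emph{Finance Stoch.} 6 (2002), 429--447.

\bibitem{GM} L.~Gamertsfelder and B.~Mourrain,
The effective countable generalized moment problem, arXiv:2501.09385.

\bibitem{GKV} S.~Gribling, E.~de~Klerk and J.~C.~Vera,
Squared polynomial approximation kernels for the hypercube: improved error
bounds and implications for Lasserre hierarchies, arXiv:2605.31496.

\bibitem{GX} S.~Guo and H.~Xu,
Distributionally robust shortfall risk optimization model and its approximation,
\emph{Math. Program.} 174 (2019), 473--498.

\bibitem{HMS} S.~Halaseh, V.~Magron and M.~Skomra,
Duality attainment and strict feasibility of the generalized moment problem and
its relaxations, arXiv:2604.15072.

\bibitem{HN} M.~Hall and M.~Newman,
Copositive and completely positive quadratic forms,
\emph{Proc. Cambridge Philos. Soc.} 59 (1963), 329--339.

\bibitem{Hof} A.~J.~Hoffman,
On approximate solutions of systems of linear inequalities,
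\emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{KS} K.~Kurdyka and S.~Spodzieja,
Separation of real algebraic sets and the {\L}ojasiewicz exponent,
\emph{Proc. Amer. Math. Soc.} 142 (2014), 3089--3102.

\bibitem{Las} J.~B.~Lasserre,
Global optimization with polynomials and the problem of moments,
\emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{LLP} S.~B.~Lindstrom, B.~F.~Louren\c{c}o and T.~K.~Pong,
Error bounds, facial residual functions and applications to the exponential
cone, \emph{Math. Program.} 200 (2023), 229--278.

\bibitem{LP} Z.-Q.~Luo and J.-S.~Pang,
Error bounds for analytic systems and their applications,
\emph{Math. Program.} 67 (1994), 1--28.

\bibitem{NYZZ} J.~Nie, L.~Yang, S.~Zhong and G.~Zhou,
Distributionally robust optimization with moment ambiguity sets,
\emph{J. Sci. Comput.} 94 (2023), article 12.

\bibitem{Par} P.~A.~Parrilo,
\emph{Structured semidefinite programs and semialgebraic geometry methods in
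robustness and optimization}, Ph.D. thesis, California Institute of Technology, 2000.

\bibitem{Roc} R.~T.~Rockafellar,
\emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{STL} C.~Schlosser, M.~Tacchi and A.~Lazarev,
Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.

\bibitem{Slot} L.~Slot,
Sum-of-squares hierarchies for polynomial optimization and the
Christoffel--Darboux kernel, \emph{SIAM J. Optim.} 32 (2022), 2612--2635.

\bibitem{Ste} G.~Stengle,
Complexity estimates for the Schm\"udgen Positivstellensatz,
\emph{J. Complexity} 12 (1996), 167--174.

\bibitem{Stu} J.~F.~Sturm,
Error bounds for linear matrix inequalities,
\emph{SIAM J. Optim.} 10 (2000), 1228--1248.

\bibitem{YYZ} Y.~Yang, L.~Yang and S.~Zhong,
Distributionally robust shortfall risk portfolio model with moment ambiguity
sets, arXiv:2606.05996.

\end{thebibliography}

\end{document}
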